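\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\vet}[1]{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\DL}{\boldsymbol{\Delta}}
\newcommand{\prf}{\noindent\emph{Proof}: }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\eod}{\hfill$\diamond$}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{property}{Property}

\title{The Deformed Consensus Protocol over One-Way Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the deformed consensus protocol gains or loses stability when the two-way links of a connected network are made one-way. Stability is measured by the \emph{stability radius}, the largest $\mu\le 1$ such that the protocol is asymptotically stable for every constant parameter $s$ with $|s|<\mu$. We prove that every fixed orientation of a graph of radius $\mu$ has radius $1$ if $\mu\ge 1/3$, and radius at least $\sqrt2\,\mu$ otherwise. Neither constant can be improved, even among strongly connected orientations. Balanced orientations have radius at least $\min\{1,2\mu/(1-\mu)\}$, and every connected bridgeless graph has a strongly connected orientation of radius $1$. If links fail or reverse over time, the protocol remains stable for constant $|s|<\mu$. The gain, however, can be lost: under switching among orientations, no factor larger than one is valid for all graphs.
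\end{abstract}

\section{Introduction}

Much of the theory of multi-agent agreement deals with imperfect communication. For the standard consensus protocol, directed links and switching topologies were understood early on~\cite{OM04,Moreau05,RB05}: they may slow down or prevent agreement, but they cannot make the states diverge. The \emph{deformed consensus protocol} of Morbidi~\cite{Morbidi13} is different. Its dynamics depend on a real parameter $s$, and whether a given value of $s$ is safe depends on the network.

For undirected graphs, the underlying \emph{deformed Laplacian} has been studied extensively. It appears in the Ihara--Bass formula~\cite{Bass92}, in belief propagation~\cite{WF09} and, under the name of Bethe Hessian, in community detection~\cite{SKZ14,SZ25,DM26}. Its spectrum on trees and joins is considered in~\cite{DOT25}. The first positive value of $s$ at which it becomes singular is determined by the growth rate of non-backtracking walks~\cite{GHN18}. This interpretation does not carry over to digraphs, where non-backtracking walks are counted by a different, cubic matrix polynomial~\cite{AGHN18}. To our knowledge, the stability results available for the directed protocol are those of~\cite{Morbidi13}. They cover directed paths, directed cycles and a few digraphs on five vertices, and they show that the reversal of one arc can move a stability threshold considerably.

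This paper compares a network with \emph{all} of its orientations. Let $\mu(\cdot)\le1$ be the radius of the largest interval centered at $s=0$ on which the protocol is asymptotically stable. Our main result is that, for every connected graph $\G$ and every fixed orientation $\D$ of $\G$,
\begin{equation}\label{eq:main}
\mu(\D)=1\quad\text{if }\ \mu(\G)\ge\tfrac13,\qquad\qquad
\mu(\D)\ge\sqrt2\,\mu(\G)\quad\text{if }\ \mu(\G)<\tfrac13,
\end{equation}
and that both $1/3$ and $\sqrt2$ are optimal. One might have expected a factor of two, since orienting a graph at least halves the spectral radius of its adjacency matrix. That guess is correct for balanced orientations and for regular graphs, but it fails in general. We also determine the best radius that an orientation can achieve, and the optimal factor when the orientation changes over time. Our results concern $|s|<1$ only. For $|s|>1$ an orientation can destroy stability, as the cycle shows~\cite{Morbidi13}.

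The proof of~\eqref{eq:main} combines two known tools: the generating function of non-backtracking walks~\cite{GHN18}, and the entropy formula for the Perron root~\cite{Walters82}. Entropy arguments for non-backtracking walks go back to Alon, Hoory and Linial~\cite{AHL02}, and systems of edge ratios related to ours are used in~\cite{AFH15}. The step that joins the two tools here is a time reversal, which is where the absence of two-way links enters.

Sect.~\ref{sec:prel} fixes the notation. Sect.~\ref{sec:main} treats special families of orientations, and then proves~\eqref{eq:main} and its optimality. Sect.~\ref{sec:ext} deals with time-varying links, and Sect.~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prel}

Throughout, $\G=(V,E)$ is a finite, simple, connected undirected graph with $V=\{1,\dots,n\}$, $n\ge2$, and $i\sim j$ means $\{i,j\}\in E$. In a digraph $\D$ on $V$, we say that $i$ \emph{listens to} $j$ if there is an arc from $j$ to $i$. The set of such $j$ is $\N(i)$, and $d_i=|\N(i)|$ is the in-degree. We put $\vet D=\mathrm{diag}(d_1,\dots,d_n)$ and $\vet A=[a_{ij}]$, where $a_{ij}=1$ if $j\in\N(i)$ and $a_{ij}=0$ otherwise. Inequalities between vectors are componentwise, and $\rho(\cdot)$ is the spectral radius.

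\begin{definition}[Subdigraph and orientation]
A subdigraph of $\G$ is obtained by using each edge of $\G$ in both directions, in one direction, or not at all. We identify $\G$ with the subdigraph in which every edge is used in both directions. An orientation uses each edge in exactly one direction. It is balanced if in-degree and out-degree agree at every vertex.\eod
\end{definition}

\begin{definition}[Deformed Laplacian~\cite{Morbidi13}]
The deformed Laplacian of $\D$ is $\DL(\D,s)=(\vet D-\vet I_n)s^2-\vet As+\vet I_n$. Equivalently,
\begin{equation}\label{eq:row}
(\DL(\D,s)\,\vet x)_i=(1-s^2)\,x_i-s\sum_{j\in\N(i)}(x_j-s\,x_i).
\end{equation}
\eod
\end{definition}

The entropy of a probability vector $\pi$ is $H(\pi)=-\sum_j\pi_j\log\pi_j$. We will repeatedly use Gibbs' inequality: for positive numbers $w_j$,
\begin{equation}\label{eq:gibbs}
H(\pi)+\sum_j\pi_j\log w_j\;\le\;\log\sum_jw_j,
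\end{equation}
with equality if and only if $\pi$ is proportional to $w$.

\begin{definition}[Circulation]
A circulation on $\D$ is a probability distribution $\nu=(\nu_{ij})$ on the pairs $(i,j)$ with $j\in\N(i)$, whose two marginals coincide. The common marginal is denoted by $(\nu_i)$. For $\nu_i>0$ we set $\pi_{ij}=\nu_{ij}/\nu_i$ and $\pi_i=(\pi_{ij})_{j\in\N(i)}$. The entropy of $\nu$ is $h(\nu)=\sum_i\nu_iH(\pi_i)$.\eod
\end{definition}

All sums weighted by $\nu$ run over its support. Note that $\sum_{i,j}\nu_{ij}\log(z_j/z_i)=0$ for every positive vector $\vet z$. The next fact is classical (cf.~\cite{Walters82}), and we include its short proof.

\begin{property}[Entropy formula for the Perron root]\label{prop:var}
Let $\vet C=\mathrm{diag}(c_1,\dots,c_n)$ with all $c_i>0$. Then
\[
\log\rho(\vet C^{-1}\vet A)=\max_\nu\Big(h(\nu)-\sum_i\nu_i\log c_i\Big),
\]
where $\nu$ ranges over the circulations on $\D$. Both sides are $-\infty$ if $\D$ is acyclic.
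\end{property}
\prf A circulation is a mixture of circulations on distinct strong components, and the expression to be maximized is affine on such mixtures. Hence it suffices to consider one component. Let $\rho$ and $\vet z>0$ be the Perron root and vector of the corresponding principal submatrix of $\vet C^{-1}\vet A$. The numbers $P_{ij}=a_{ij}z_j/(\rho\,c_iz_i)$ form a stochastic matrix, and the expression equals $\log\rho-\sum\nu_{ij}\log(\pi_{ij}/P_{ij})$. By~\eqref{eq:gibbs} this is at most $\log\rho$, with equality for the stationary circulation of $P$.\eop

\section{Deformed consensus over one-way links}\label{sec:main}

\subsection{Problem formulation}

The deformed consensus protocol on $\D$ is the system
\begin{equation}\label{eq:sys}
\dot{\vet x}(t)=-\DL(\D,s)\,\vet x(t).
\end{equation}
The parameter $s$ is always constant in this paper. We say that~\eqref{eq:sys} is \emph{stable under switching} within a family of digraphs if its solutions decay exponentially, uniformly over all piecewise constant signals $\D(t)$ with values in that family.

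\begin{definition}[Stability radius]
The stability radius $\mu(\D)$ is the largest $\mu$ such that system~\eqref{eq:sys}, with $\D$ fixed, is asymptotically stable for all $|s|<\mu$.\eod
\end{definition}

We have $0<\mu(\D)\le1$, because $\DL(\D,0)=\vet I_n$ and $\DL(\D,1)$ is singular. A $\kappa$-regular undirected graph with $\kappa\ge2$ has radius $1/(\kappa-1)$.

\begin{problem}
Given $\mu(\G)$, how small and how large can the radius of an orientation of $\G$ be?\eod
\end{problem}

An arc contributes both coupling and damping to~\eqref{eq:row}, so removing arcs is not always beneficial.

\begin{example}\label{ex:mono}
Take the undirected complete graph $K_4$, and add a fifth agent that listens to nobody and is heard by the other four. The eigenvalues of $\DL$ are $1-s^2$, $1-3s+3s^2$ and $1+s+3s^2$, so the radius is $1$. Now delete three of the four added arcs. The symmetric diagonal block of $\DL$ that belongs to $K_4$ has entry sum $(2-3s)^2$, so the radius drops to at most $2/3$.\eod
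\end{example}

For $0<s<1$ and a circulation $\nu$, let
\[
c_i=\frac1s+(d_i-1)\,s>0,\qquad\qquad \Phi(\nu,s)=h(\nu)-\sum_i\nu_i\log c_i .
\]

\begin{lemma}[Two stability tests]\label{lem:tests}
Let $0<s<1$.
\begin{enumerate}
\item For fixed $\D$, system~\eqref{eq:sys} is asymptotically stable at $s$ if and only if $\Phi(\nu,s)<0$ for every circulation $\nu$. In that case it is also asymptotically stable at $-s$.
\item If $\vet z>0$, $\lambda>0$ and $\DL(\D(t),s)\,\vet z\ge\lambda\vet z$ for all $t$, then $\max_i|x_i(t)|/z_i$ decays at least like $e^{-\lambda t}$, both at $s$ and at $-s$.
\end{enumerate}
\end{lemma}
\prf The matrix $\DL(\D,s)=s(\vet C-\vet A)$ has nonpositive off-diagonal entries. Its eigenvalues therefore have positive real parts if and only if $\rho(\vet C^{-1}\vet A)<1$~\cite[Ch.~6]{BP94}, and Property~\ref{prop:var} applies. At either of the parameters $\pm s$, the vector $|\vet x|$ of absolute values satisfies $\frac{d}{dt}|\vet x|\le-\DL(\D,s)|\vet x|$ almost everywhere. The remaining claims follow from the comparison principle for cooperative systems.\eop

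\subsection{Stability conditions for special families of orientations}\label{sec:special}

We begin with the most favorable orientation. Take a depth-first search tree of $\G$, and recall that every other edge joins a vertex to one of its ancestors. The \emph{depth-first orientation} directs the tree edges away from the root and the other edges towards the ancestor. It contains a rooted out-branching, so consensus is reached at $s=1$. It is strongly connected whenever $\G$ has no bridge, which is a standard proof of Robbins' theorem~\cite{Robbins39,Roberts78}.

\begin{proposition}[Depth-first orientation]\label{prop:dfs}
A depth-first orientation of $\G$ has stability radius $1$. For $|s|<1$, the solutions of~\eqref{eq:sys} decay with exponential rate at least $1-\sqrt{|s|}$.
\end{proposition}
\prf Let $0<s<1$ and $z_i=s^{\delta_i/2}$, where $\delta_i$ is the depth of $i$. Apart from its parent, $i$ listens only to vertices $j$ with $\delta_j\ge\delta_i+2$, and for these $z_j-sz_i\le0$. By~\eqref{eq:row}, $(\DL\vet z)_i/z_i$ is at least $1-s^2$ at the root. At any other vertex it is at least $1-s^2-s(s^{-1/2}-s)=1-\sqrt s$. Now apply Lemma~\ref{lem:tests}.2.\eop

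Balanced orientations are the ones that preserve \emph{average} consensus at $s=1$~\cite{OM04}.

\begin{proposition}[Balanced orientations]\label{prop:bal}
Let $\mu=\mu(\G)$. Then:
\begin{itemize}
\item For $|s|<\min\{1,\,2\mu/(1-\mu)\}$, system~\eqref{eq:sys} is stable under switching among the balanced orientations of $\G$. Here $2\mu/(1-\mu)=\infty$ if $\mu=1$.
\item If $|E|\ge2n$, every balanced orientation has radius at most $n/(|E|-n)$.
\end{itemize}
If $\G$ is regular of even degree $\kappa\ge4$, both bounds equal $2/(\kappa-2)$.
\end{proposition}
\prf We show that $\vet x^T\DL(\D,s)\vet x>0$ for unit vectors $\vet x$ and $s$ in the stated range, so that $\|\vet x\|^2$ is a common Lyapunov function. Replacing $\vet x$ and $s$ by their absolute values cannot increase the form, so let $0<s<1$. Put $\delta=\vet x^T\vet D_\G\vet x$ and $\alpha=\vet x^T\vet A_\G\vet x\le\delta$, where $\vet D_\G$ and $\vet A_\G$ are the degree and adjacency matrices of $\G$. Suppose that
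\[
2\,\vet x^T\DL(\D,s)\,\vet x=2(1-s^2)+s^2\delta-s\alpha\le0 .
\]
Since $\alpha\le\delta$, this forces $\delta\ge2+2/s$. With $\sigma=s/(2+s)<s$, we obtain
\[
\frac1\sigma\,\vet x^T\DL(\G,\sigma)\,\vet x=\frac1\sigma-\sigma+\sigma\delta-\alpha
\le\Big(\frac1\sigma-\sigma\Big)-2\Big(\frac1s-s\Big)-(s-\sigma)\,\delta .
\]
The right side decreases in $\delta$ and vanishes at $\delta=2+2/s$. So $\DL(\G,\sigma)$ is not positive definite. Hence $\sigma\ge\mu$, that is, $s\ge2\mu/(1-\mu)$.

For the second item we may assume $|E|>2n$. The uniform distribution on the arcs is a circulation, with $\nu_i=d_i/|E|$. By Jensen's inequality,
\[
\Phi(\nu,s)=-\sum_i\nu_i\log\frac{c_i}{d_i}\ge-\log\Big(s+\Big(\frac1s-s\Big)\frac n{|E|}\Big),
\]
and the right side is zero at $s=n/(|E|-n)$.\eop

\begin{proposition}[Bounded degree]\label{prop:deg}
Let $\G$ have maximum degree $\kappa$. If $|s|<1$ and $(\kappa-2)|s|<2$, system~\eqref{eq:sys} is stable under switching among all orientations of $\G$.
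\end{proposition}
\prf Let $q=2/(1-|s|)$ and $W=\sum_i|x_i|^q$. By Young's inequality,
\[
|x_i|^{q-1}|x_j|-|s|\,|x_i|^q\le\tfrac12(1-|s|)\big(|x_i|^q+|x_j|^q\big).
\]
Each edge is used once, so~\eqref{eq:row} gives $\dot W\le-q\,(1-|s|)\big(1+|s|-\kappa|s|/2\big)W$.\eop

\subsection{Stability conditions for arbitrary orientations}\label{sec:arb}

A lower bound on $\mu(\G)$ puts no bound on the degrees. To treat arbitrary graphs, we first convert it into local information. A walk in $\G$ is \emph{non-backtracking} if no step is followed by its reverse. For $i\sim j$, let $m_{ij}(\sigma)$ be the sum of $\sigma^{\text{length}}$ over the non-backtracking walks whose first step goes from $i$ to $j$. Let $z_i(\sigma)=1+\sum_{j\sim i}m_{ij}(\sigma)$. The following lemma is a form of the known relation between these series and the deformed Laplacian~\cite{GHN18}.

\begin{lemma}[Edge weights]\label{lem:weights}
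Let $0<\sigma<1$. The series above converge if $\sigma<\mu(\G)$, and their convergence implies $\sigma\le\mu(\G)$. When they converge, put
\[
N=\sigma^{-2},\qquad u_{ij}=m_{ij}/z_i,\qquad y_{ij}=1+(N-1)\,u_{ij}.
\]
Then $u_{ij}>0$ and
\begin{equation}\label{eq:weights}
\sum_{j\sim i}u_{ij}<1,\qquad y_{ij}=\sqrt N\;\frac{z_j}{z_i},\qquad u_{ji}=\frac{1-u_{ij}}{y_{ij}}.
\end{equation}
\end{lemma}
\prf Removing the first step of a walk gives $m_{ij}=\sigma(z_j-m_{ji})$ and $m_{ji}=\sigma(z_i-m_{ij})$. Hence
\begin{equation}\label{eq:harnack}
\sigma\,(z_j-\sigma z_i)=(1-\sigma^2)\,m_{ij},
\end{equation}
and $\DL(\G,\sigma)\,\vet z=(1-\sigma^2)\vet 1$ by~\eqref{eq:row}. Thus each $z_i$ is a power series with nonnegative coefficients that represents a rational function with no pole in $[0,\mu(\G))$. By Pringsheim's theorem~\cite[Th.~IV.6]{FS09}, the radius of convergence of such a series, if finite, is a singular point. So the series converge on $[0,\mu(\G))$. Conversely, convergence at $\sigma$ implies convergence on $(0,\sigma]$, and Lemma~\ref{lem:tests}.2 gives stability for $|s|\le\sigma$.

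The first relation in~\eqref{eq:weights} follows from the definition of $z_i$, and the second from~\eqref{eq:harnack}. The third follows from the second and $m_{ji}=\sigma z_i(1-u_{ij})$.\eop

\begin{lemma}[Time reversal]\label{lem:rev}
Let $0<\sigma<\mu(\G)$, let $\D$ be an orientation of $\G$, and put $p_i=\sum_{j\in\N(i)}u_{ij}$. Every circulation on $\D$ satisfies
\begin{equation}\label{eq:rev}
h(\nu)\le\sum_{i,j}\nu_{ij}\log\frac{(1-p_i)\,y_{ij}}{1-u_{ij}} .
\end{equation}
\end{lemma}
\prf Since the marginals coincide, $h(\nu)=\sum_{i,j}\nu_{ij}\log(\nu_j/\nu_{ij})$. Fix $j$. The vertices $i$ that listen to $j$ do not belong to $\N(j)$, because $\D$ is an orientation. The corresponding weights $u_{ji}$ therefore add up to less than $1-p_j$. By~\eqref{eq:gibbs},
\[
\sum_i\frac{\nu_{ij}}{\nu_j}\log\frac{u_{ji}\,\nu_j}{\nu_{ij}}\le\log(1-p_j).
\]
Averaging over $j$ gives $h(\nu)\le\sum_j\nu_j\log(1-p_j)-\sum_{i,j}\nu_{ij}\log u_{ji}$. The first sum equals $\sum_{i,j}\nu_{ij}\log(1-p_i)$, and~\eqref{eq:weights} completes the proof.\eop

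\begin{proposition}[Gain of a factor $\sqrt2$]\label{prop:sqrt}
If $\mu(\G)<1/3$, every orientation $\D$ of $\G$ satisfies $\mu(\D)\ge\sqrt2\,\mu(\G)$.
\end{proposition}
\prf Let $0<s<\sqrt2\,\mu(\G)$, and apply Lemma~\ref{lem:weights} with $\sigma=s/\sqrt2$. Then $N=2/s^2>9$, and we define $\theta\in(0,1)$ by $N^\theta=4$. Let $\nu$ be a circulation. By the second relation in~\eqref{eq:weights},
\[
\sum_{i,j}\nu_{ij}\log y_{ij}^{\theta}=\frac\theta2\log N=\log2 .
\]
Insert this identity in~\eqref{eq:rev}, add $h(\nu)$ to both sides, and apply~\eqref{eq:gibbs} at each vertex. The result is
\[
2h(\nu)\le\sum_i\nu_i\log(2S_i),\qquad\text{where}\quad S_i=(1-p_i)\sum_{j\in\N(i)}\frac{y_{ij}^{1-\theta}}{1-u_{ij}} .
\]
By Lemma~\ref{lem:tests}.1, it suffices to prove that whenever $d_i\ge1$,
\begin{equation}\label{eq:local}
S_i<\frac{c_i^2}2=\frac N4+(d_i-1)+\frac{(d_i-1)^2}{N}.
\end{equation}
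We drop the index $i$ and use two estimates for $y=1+(N-1)u$:
\begin{equation}\label{eq:two}
y^{1-\theta}<\frac N4\quad(0<u<1),\qquad\qquad\frac{y^{1-\theta}}{1-u}<1+Nu\quad(0<u\le\tfrac12).
\end{equation}
The first holds because $y<N$. For the second, note that $y^{-\theta}$ is convex in $u$, equals $1$ at $u=0$, and is at most $(N/2)^{-\theta}\le1/2$ at $u=1/2$. Hence $y^{-\theta}\le1-u$ on $[0,1/2]$, and the estimate follows from $y<1+Nu$. There are now three cases.
\begin{itemize}
\item If $d=1$, then $S=y^{1-\theta}<N/4$.
\item If $d\ge2$ and all the weights are at most $1/2$, then
\[
S<(1-p)(d+Np)\le\frac{(N+d)^2}{4N}=\frac N4+\frac d2+\frac{(d/2)^2}{N},
\]
and $d/2\le d-1$.
\item If $d\ge2$ and one weight equals $1-w$ with $w<1/2$, let $v<w$ be the sum of the others. Then $1-p=w-v$, and
\[
S<(w-v)\Big(\frac N{4w}+d-1+Nv\Big)\le d-1+N\Big(\frac14-v\Big(\frac1{4w}-w\Big)-v^2\Big)\le d-1+\frac N4 .
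\]
\end{itemize}
This proves~\eqref{eq:local}.\eop

For the other half of~\eqref{eq:main}, we need an elementary inequality.

\begin{lemma}\label{lem:prod}
If $k\ge1$, $u_1,\dots,u_k\ge0$ and $p=u_1+\dots+u_k<1$, then
\[
\prod_{j=1}^k\frac{(1-p)(1+8u_j)}{1-u_j}\le k^k\,9^{2-k}.
\]
\end{lemma}
\prf The case $k=1$ is clear. The right side equals $4$ for $k=2$, equals $3$ for $k=3$, and increases from then on. Let $k\ge2$, fix $p>0$, and put $f(u)=(1+8u)/(1-u)$. For fixed $u+v$, the product
\[
f(u)f(v)=\frac{1+8(u+v)+64\,uv}{1-(u+v)+uv}
\]
is strictly monotone or constant as a function of $uv$. Hence a maximizer with the least sum of squares has all its nonzero entries equal. Suppose that $l$ entries equal $u$ and the others vanish. The left side is then $(1-lu)^{k-l}q_l^{\,l}$, where $q_l=(1-lu)f(u)$.
\begin{itemize}
\item For $l=1$, it is at most $(1-u)(1+8u)\le81/32<3$.
\item For $l=2$, the inequality $q_2\le2$ is equivalent to $(4u-1)^2\ge0$, which settles $k=2$. For $k\ge3$ the left side is at most $(1-2u)\min\{2,1+8u\}^2$. This function is largest at $u=1/8$, where it equals $3$.
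\item For $l=3$, the inequality $q_3\le1.44$ is equivalent to $24u^2-6.44u+0.44\ge0$. This holds since $6.44^2<42.24$. Moreover, $1.44^3<3$.
\item For $l\ge4$ we have $q_l\le(1-(l-1)u)(1+8u)$. This is at most $121/96$ for $l=4$, at most $9/8$ for $5\le l\le8$, and at most $1$ for $l\ge9$. In each case $q_l^{\,l}<3$.\eop
\end{itemize}

\begin{proposition}[Stability on the whole interval]\label{prop:third}
If $\mu(\G)\ge1/3$, every orientation $\D$ of $\G$ satisfies $\mu(\D)=1$.
\end{proposition}
\prf Let $\nu$ be a circulation, and put
\[
\pi_i^*=\max_j\pi_{ij},\qquad\qquad M=\sum_i\nu_i\,(2\pi_i^*-1).
\]
We first show that $M\ge0$. Order the entries of $\pi_i$ decreasingly, and let $J_{ik}\subseteq\N(i)$ index the first $k$ of them. Then $\pi_i$ is a convex combination, with coefficients $\lambda_{ik}$, of the uniform distributions on the sets $J_{ik}$. In particular, $\pi_i^*=\sum_k\lambda_{ik}/k$. By strict concavity of the entropy,
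\[
\varepsilon_i=H(\pi_i)-\sum_k\lambda_{ik}\log k\ge0,
\]
with equality only if $\pi_i$ is uniform on its support.

Apply Lemma~\ref{lem:weights} with any $\sigma\in(0,1/3)$. Then $N>9$, and so $y_{ij}\le(N/9)(1+8u_{ij})$. Since $p_i\ge\sum_{j\in J_{ik}}u_{ij}$, Lemma~\ref{lem:prod} yields
\[
\frac1k\sum_{j\in J_{ik}}\log\frac{(1-p_i)\,y_{ij}}{1-u_{ij}}\le\log\frac N9+\log k+\Big(\frac2k-1\Big)\log9 .
\]
Average this with the weights $\nu_i\lambda_{ik}$ and use~\eqref{eq:rev}. We get $\sum_i\nu_i\varepsilon_i\le\log(N/9)+M\log9$. Neither $M$ nor the $\varepsilon_i$ depend on $\sigma$, so letting $\sigma\to1/3$ gives
\begin{equation}\label{eq:M}
0\le\sum_i\nu_i\,\varepsilon_i\le M\log9 .
\end{equation}

Now let $0<s<1$. Apply~\eqref{eq:gibbs} to $\pi_i$, with weight $1/s$ on a largest entry and weight $s$ on the other $d_i-1$ entries. These weights add up to $c_i$, whence
\begin{equation}\label{eq:ci}
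H(\pi_i)+(2\pi_i^*-1)\log(1/s)\le\log c_i .
\end{equation}
Therefore $\Phi(\nu,s)\le-M\log(1/s)\le0$. Suppose that $\Phi(\nu,s)=0$. Then $M=0$, and by~\eqref{eq:M} every $\pi_i$ is uniform on its support. Equality also holds in~\eqref{eq:ci}, so every $\pi_i$ is proportional to $(1/s,s,\dots,s)$. These two facts force $d_i=1$ whenever $\nu_i>0$, and then $M=1$, a contradiction. Hence $\Phi(\nu,s)<0$, and Lemma~\ref{lem:tests}.1 applies.\eop

\subsection{Optimality of the constants}\label{sec:opt}

\begin{proposition}[The constant $1/3$]\label{prop:opt3}
For every $\varepsilon>0$ there are a connected graph $\G$ with $\mu(\G)>1/3-\varepsilon$ and a strongly connected orientation $\D$ of $\G$ with $\mu(\D)<1$.
\end{proposition}
\prf Let $g\ge2$. Take a connected $4$-regular graph of girth at least $2g$~\cite{ES63}, and join two vertices at distance $g$. The resulting graph $\G$ has girth at least $g$. A non-backtracking walk visits each of the two vertices of degree $5$ at most once in any $g$ consecutive steps. So there are $O\big(3^l(4/3)^{2l/g}\big)$ such walks of length $l$, and Lemma~\ref{lem:weights} gives $\mu(\G)\ge\frac13(3/4)^{2/g}$.

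Orient the $4$-regular graph along an Euler tour, and orient the new edge arbitrarily. The digraph is strongly connected. One in-degree is $3$ and the others are $2$. Let $\nu$ be the stationary circulation with $\pi_{ij}=1/d_i$. Then $\Phi(\nu,s)=\sum_i\nu_i\log(d_i/c_i)$ vanishes at $s=1$, where its derivative is $\sum_i\nu_i(2-d_i)/d_i<0$. It is therefore positive for $s$ slightly below $1$.\eop

The extremal networks for Prop.~\ref{prop:sqrt} are very irregular. They consist of layers of hubs arranged in a ring, with relays of in-degree one between all but one pair of consecutive layers.

\begin{proposition}[The constant $\sqrt2$]\label{prop:opt2}
For every $\varepsilon>0$ there are a connected graph $\G$ with $\mu(\G)<1/3$ and a strongly connected orientation $\D$ of $\G$ with $\mu(\D)<(\sqrt2+\varepsilon)\,\mu(\G)$.
\end{proposition}
\prf Fix $\ell\ge5$ and put $\gamma=1+1/\ell$, so that $\gamma^{\ell-1}\ge2$. Let $k$ be a large multiple of $\ell(\ell+1)^{\ell-1}$, and define the integers
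\[
a=k^{2\ell-1},\qquad b=\gamma\,k^{2\ell+1},\qquad b_0=\gamma^{1-\ell}k\le k/2 .
\]
They satisfy $a^\ell=b^{\ell-1}b_0$. Take disjoint sets $X_1,\dots,X_\ell$ of \emph{hubs}, with $|X_m|=a^{m-1}b^{\ell+1-m}$, and put $X_{\ell+1}=X_1$. Join $X_m$ to $X_{m+1}$ by a simple bipartite graph in which the vertices of $X_m$ have degree $a$. The vertices of $X_{m+1}$ have degree $b$ if $m<\ell$, and degree $b_0$ if $m=\ell$. Such graphs exist, because the two edge counts agree and each degree is at most the size of the opposite side. For $m<\ell$, subdivide each edge once by a \emph{relay}. Orient all the edges so that $X_m$ listens to $X_{m+1}$, through the relays where they are present.

\emph{The orientation.} The arcs fall into $2\ell-1$ cyclically ordered classes. Give each class the same mass, spread uniformly. This defines a circulation of full support, so every connected component is strongly connected. Keep one component, and call it $\G$, with orientation $\D$. The normalized restriction $\nu$ still gives equal mass to the classes, and each $\pi_i$ is uniform. Hubs have in-degree $a$ and relays have in-degree $1$. Thus
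\[
(2\ell-1)\,\Phi(\nu,s)=\log\frac{a^\ell s^{2\ell-1}}{(1+(a-1)s^2)^\ell}.
\]
At $s=\gamma k^{-\ell}$, the fraction is at least $\gamma^{2\ell-1}/(1+\gamma^2/k)^\ell$, which exceeds $1$ for large $k$. Hence $\mu(\D)\le\gamma k^{-\ell}$. In particular, $\mu(\G)<1/3$ by Prop.~\ref{prop:third}.

\emph{The undirected graph.} For $\sigma>0$ we have
\[
\vet x^T\DL(\G,\sigma)\,\vet x=(1-\sigma^2)\|\vet x\|^2+\sum_{\{i,j\}\in E}\big(\sigma^2x_i^2+\sigma^2x_j^2-2\sigma x_ix_j\big).
\]
A relay $r$ between hubs $i$ and $j$, together with its two edges, contributes
\[
\sigma^2x_r^2+(x_r-\sigma x_i-\sigma x_j)^2-2\sigma^2x_ix_j .
\]
An edge between two hubs contributes at least $-2\sigma x_ix_j$. The biadjacency matrix of a bipartite graph with degrees $a$ and $b$ has norm $\sqrt{ab}$, and each layer belongs to two of our bipartite graphs. Consequently,
\[
\vet x^T\DL(\G,\sigma)\,\vet x\ge\sigma^2\sum_{\text{relays}}x_r^2+\Big(1-\sigma^2-2\max\big\{\sigma^2\sqrt{ab},\;\sigma\sqrt{ab_0}\big\}\Big)\sum_{\text{hubs}}x_i^2 .
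\]
For $\sigma\le k^{-\ell}/(\sqrt2\,\gamma)$, twice the maximum is at most $1/\gamma$. The form is then positive definite when $k$ is large. So $\mu(\G)\ge k^{-\ell}/(\sqrt2\,\gamma)$, and $\mu(\D)/\mu(\G)\le\sqrt2\,\gamma^2$. It remains to take $\ell$ large.\eop

\section{Extensions}\label{sec:ext}

We now let the links of an arbitrary graph change over time, a direction suggested in the conclusions of~\cite{Morbidi13}.

\subsection{One-way link failures}

By Example~\ref{ex:mono}, deleting arcs from a digraph may reduce its radius. If the nominal network is undirected, however, no pattern of failures brings the radius below its nominal value.

\begin{proposition}[Arbitrary link failures]\label{prop:rob}
For $|s|<\mu(\G)$, system~\eqref{eq:sys} is stable under switching among all subdigraphs of $\G$.
\end{proposition}
\prf The case $s=0$ is trivial. Otherwise take $\vet z$ from Lemma~\ref{lem:weights}, with $\sigma=|s|$. By~\eqref{eq:row} and~\eqref{eq:harnack}, every subdigraph $\D$ satisfies
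\[
(\DL(\D,\sigma)\,\vet z)_i=(1-\sigma^2)\Big(z_i-\sum_{j\in\N(i)}m_{ij}\Big)\ge1-\sigma^2 .
\]
Lemma~\ref{lem:tests}.2 applies with $\lambda=(1-\sigma^2)/\max_iz_i$.\eop

The bound is exact for every $\G$, since $\G$ is one of its own subdigraphs.

\subsection{Switching orientations}

Switching can destabilize a family of stable positive systems~\cite{GSM07}. Props.~\ref{prop:bal} and~\ref{prop:deg} might nevertheless suggest that the gain in~\eqref{eq:main} survives as long as every link is one-way at each instant. It does not. An agent with many pendant neighbors can use them to store its state, and the network can then imitate two-way communication by taking turns. Let $\G_k$ be the graph obtained by attaching $k$ leaves to each vertex of $\G$.

\begin{proposition}[Switching can remove the gain]\label{prop:switch}
The following hold:
\begin{itemize}
\item $\mu(\G_k)=\mu(\G)$ for every $k$.
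\item Let $0<s<1$ be such that $\DL(\G,s)$ has a negative eigenvalue. For all sufficiently large $k$, there is a periodic switching among orientations of $\G_k$ under which system~\eqref{eq:sys} has an exponentially growing solution.
\end{itemize}
\end{proposition}
\prf The block of $\DL(\G_k,s)$ that belongs to the added leaves is an identity matrix, and its Schur complement is $\DL(\G,s)$. This gives the first item.

For the second, form $\vet C$ and $\vet A$ from $\G$. By assumption $\rho=\rho(\vet C^{-1}\vet A)>1$. Let $\boldsymbol\xi>0$ be the Perron vector, so that $\sum_{j\sim i}\xi_j=\rho\,c_i\xi_i$, and fix $\gamma\in(1,\rho)$.

For each $i\in V$ we define two orientations $\D_i'$ and $\D_i''$ of $\G_k$. In both, $i$ listens to all its neighbors in $\G$, the leaves of $i$ listen to $i$, and the other edges of $\G$ are oriented arbitrarily. For $j\ne i$, the leaves of $j$ listen to $j$ in $\D_i'$, while $j$ listens to its leaves in $\D_i''$. Put $\tau=k^{-1/2}$ and
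\[
\vet M_i=-(1-\tau)\,\DL(\D_i',s)-\tau\,\DL(\D_i'',s).
\]
We first study the averaged system $\dot{\vet x}=\vet M_i\vet x$ on $[0,T]$, which we call phase $i$. It is cooperative. We consider nonnegative solutions in which the leaves of each $j\in V$ share a common value $s\,w_j$, and we put $\eta_j=\min\{x_j,w_j\}$.

\emph{The active vertex.} In phase $i$,
\[
\dot x_i=-s\,c_ix_i+s\sum_{j\sim i}x_j,\qquad\dot w_i=x_i-w_i,
\]
where the sum runs over the neighbors in $\G$. These equations do not involve $k$. With constant inputs $x_j=\xi_j$, both variables converge to $\rho\,\xi_i$. By comparison with the solution that starts at zero, we can fix $T$, independently of $k$ and $i$, with the following property. If $x_j\ge\beta\xi_j$ throughout phase $i$ for all $j\ne i$, then $\eta_i(T)\ge\gamma\beta\xi_i$.

\emph{The other vertices.} For $j\ne i$, equation~\eqref{eq:row} gives
\[
\dot x_j\ge-n\,x_j+s^2\sqrt k\,(w_j-x_j),\qquad\dot w_j\ge(1-\tau)\,x_j-w_j .
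\]
Let $k$ be so large that $\delta=n/(s^2\sqrt k)<1$. The pair $\eta_j(0)\,e^{-(\tau+\delta)t}\,(1-\delta,\,1)$ satisfies the reverse inequalities. Hence $\eta_j(t)\ge\omega\,\eta_j(0)$ on $[0,T]$, where $\omega=(1-\delta)e^{-(\tau+\delta)T}$. Note that $\omega\to1$ as $k\to\infty$.

Start from the positive state $\vet v$ given by $x_j=w_j=\xi_j$, and run phases $1,\dots,n$. By induction, after phase $i$ we have $\eta_j\ge\gamma\omega^i\xi_j$ for $j\le i$ and $\eta_j\ge\omega^i\xi_j$ for $j>i$. Therefore
\[
e^{T\vet M_n}\cdots e^{T\vet M_1}\,\vet v\ge\gamma\,\omega^n\,\vet v,
\]
and $\gamma\omega^n>1$ for large $k$. Fix such a $k$. By the Lie product formula, $e^{T\vet M_i}$ is a limit of transition matrices obtained by alternating rapidly between $\D_i'$ and $\D_i''$. So some finite switching sequence has a nonnegative transition matrix that maps $\vet v$ to at least $\gamma'\vet v$, with $\gamma'>1$. Repeating this sequence proves the claim.\eop

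\begin{example}
The complete graph $\G=K_n$, $n\ge4$, has radius $1/(n-2)$ and is unstable for $1/(n-2)<s<1$~\cite{Morbidi13}. By Prop.~\ref{prop:switch}, the bound in Prop.~\ref{prop:rob} cannot be multiplied by any universal constant larger than one, even if only orientations are allowed. For $n=4$, every fixed orientation of every $\G_k$ is asymptotically stable on $(-1,1)$, by Prop.~\ref{prop:third}. Yet for any given $s\in(1/2,1)$ and large $k$, a periodic switching among these orientations makes the states diverge.\eod
\end{example}

Table~\ref{tab} collects our results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Use of the links} & \textbf{Stability guaranteed for} & \textbf{Optimality}\\
\hline\hline
Any subdigraphs, switching & $|s|<\mu$ & exact for every $\G$\\ \hline
Any orientations, switching & $|s|<\mu$ & factor $1$ (Prop.~\ref{prop:switch})\\ \hline
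Any fixed orientation, $\mu<1/3$ & $|s|<\sqrt2\,\mu$ & factor $\sqrt2$ (Prop.~\ref{prop:opt2})\\ \hline
Any fixed orientation, $\mu\ge1/3$ & $|s|<1$ & threshold $1/3$ (Prop.~\ref{prop:opt3})\\ \hline
Balanced orientations, switching & $|s|<\min\{1,\,2\mu/(1-\mu)\}$ & exact for regular $\G$ of even degree\\ \hline
A fixed depth-first orientation & $|s|<1$ & exact for every $\G$\\ \hline
\end{tabular}
\caption{Symmetric stability intervals of system~\eqref{eq:sys} with constant $s$, for a connected graph $\G$ of radius $\mu=\mu(\G)$.}\label{tab}
\end{table}

\section{Conclusions and future work}\label{sec:concl}

We have shown that a fixed orientation of a connected network either raises the stability radius of the deformed consensus protocol to $1$ or multiplies it by at least $\sqrt2$. The first alternative always holds when the original radius is at least $1/3$, and both constants are optimal. When the directions of the links change over time, the original radius is still guaranteed, but no larger multiple of it is guaranteed for all graphs.

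Several questions remain. We have not determined the smallest possible radius of an orientation as a function of $\mu(\G)\in(0,1/3)$. The examples of Prop.~\ref{prop:opt2} approach the factor $\sqrt2$ as $\mu(\G)\to0$, and we expect a much better bound just below $1/3$. We also do not know the complexity of finding the least stable orientation of a given graph. Finally, for negative $s$ our arguments rely on comparison with $|s|$. They do not locate the negative thresholds outside the stability radius, where the oscillations found in~\cite{Morbidi13} appear.

\end{document}
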